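# Polar orbitopes that are determined by their face lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex body is projectively unique if every convex body with an isomorphic face lattice is projectively equivalent to it. We prove this property for the nuclear norm and operator norm balls in the classical polar representations of type $B$, $C$, $BC$ or $D$ and real rank at least three. We deduce it for the convex hull of $SO(n)$, $n\ge4$, and for the convex hulls of the real and complex Grassmannians other than projective spaces. The competing body is arbitrary: nothing is assumed about its dimension, regularity or symmetry, and the lattice isomorphism need not be continuous.

## Introduction

Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a real semisimple Lie algebra. A polar orbitope is the convex hull $\mathscr O_x$ of a $K$-orbit in $\mathfrak p$. Its faces can be read off from the momentum polytope $P_x$ ([BGH], [KS, Theorem 5.2]). Kobert and Scheiderer [KS] proved that $\mathscr O_x$ is a spectrahedron, and they determined when its polar is again an orbitope. Their main examples of such *biorbitopes* are the unit balls of the nuclear norm and the operator norm.

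We ask whether the face correspondence can be reversed: does the abstract face lattice determine the orbitope? The best one can hope for is uniqueness up to projective equivalence, that is, up to linear isomorphism of the cones over the bodies. For polytopes this is a classical notion, see [AZ]. The momentum polytopes of the two norm balls are the cross-polytope and the cube, which are not projectively unique in dimension three or more. In real rank one the orbitope is a euclidean ball, which shares its face lattice with every strictly convex body of the same dimension. In higher rank we find the opposite behaviour.

**Main Theorem.** *The following convex bodies are projectively unique.*

*(a) The unit balls of the nuclear norm and of the operator norm on*

- *real, complex or quaternionic $m\times n$ matrices, $m\ge n\ge3$;*
- *complex symmetric or quaternionic skew-hermitian matrices of size at least $3$;*
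- *real or complex skew-symmetric matrices of size at least $6$.*

*(b) The convex hull of the orthogonal projectors of rank $k$ on $\mathbb R^n$ or $\mathbb C^n$, for $2\le k\le n-2$.*

*(c) For $n\ge4$, the convex hull of $SO(n)$, and the convex hull of the orthogonal complex structures on $\mathbb R^{2n}$ with a given orientation.*

Part (a) includes the convex hulls of $O(n)$, $U(n)$ and $Sp(n)$ for $n\ge3$. By [KS, Theorem 7.2] and duality, every convex body with one of these face lattices is a spectrahedron, and so is its polar.

The closest earlier work is by Labardini-Fragoso, Neumann-Coto and Takane [LNT]. They study convex bodies whose faces form a projective space, classify the desarguesian ones up to face-preserving homeomorphism, and prove projective uniqueness in dimension five. Such bodies occur here as faces. Our treatment of them in Lemmas 2.4 and 3.1 uses projection from a line, a method taken from the Mazzocca–Melone type characterizations of Veronese varieties [KSV], [DV], and we claim no novelty for it. Barnum and Hilgert [BH] characterize certain polar orbitopes by convex-geometric axioms, but these include a strong symmetry assumption.

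The main difficulty is that the noncompact group $G$ acts on the face lattice, while only $K$ acts on the body. So a proof has to extract a Cartan involution from the unknown body. We obtain it by differentiating the supporting hyperplanes of the maximal faces.

Section 1 fixes notation and states part (a) precisely. In Section 2 we recover the topology from the lattice. Section 3 shows that the extreme points have a quadratic parametrization, and Section 4 constructs the Cartan involution. Parts (b) and (c) are deduced in Section 5.

## 1. Isotropic subspaces and norm balls

**1.1.** Let $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$. Let $\sigma$ be conjugation, or else the identity of $\mathbb C$. Let $V$ be a finite-dimensional right $\mathbb K$-vector space with a nondegenerate biadditive pairing $B$ such that
$$B(u\lambda,v\mu)=\lambda^\sigma B(u,v)\mu,\qquad B(v,u)=\epsilon B(u,v)^\sigma,\qquad\epsilon=\pm1 .$$
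For complex conjugation we take $\epsilon=1$. We call $B$ *hermitian* if $\sigma$ is conjugation and $\epsilon=1$, including the real symmetric case. Put $b=\operatorname{Re}B$. The symbol $\perp$ refers to $B$.

We assume throughout that $B$ has Witt index $n\ge3$. Totally isotropic subspaces are called isotropic, and those of dimension $1,2,3$ are *points, lines, planes*. Let $X$ be the set of points, $\tilde X$ the connected manifold of nonzero isotropic vectors, and $Y$ the manifold of maximal isotropic subspaces. Let $\mathfrak g$ be the semisimple part of the Lie algebra of isometries, with connected group $G\subseteq GL(V)$.

We use Witt's theorem and the following standard facts.

- Every isotropic $N$ has an *opposite*, that is, an isotropic $A$ of the same dimension with $A\cap N^\perp=0$.
- If $N$ is not maximal, then $N^\perp$ is spanned by isotropic vectors.
- Every hyperplane of $M\in Y$ equals $M\cap M'$ for some $M'\in Y$.
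- Any $M,M'\in Y$ are joined by a chain of elements of $Y$ containing $M\cap M'$, in which neighbours share a hyperplane.

**1.2.** A *form* on a $\mathbb K$-space $M$ is a symmetric $\mathbb R$-bilinear map $q\colon M\times M\to\mathbb R$ with $q(u\lambda,v)=q(u,v\bar\lambda)$. We write $q(u)=q(u,u)$. The space $\mathcal H(M)$ of forms is spanned by the $|\xi|^2$ with $\xi$ a $\mathbb K$-linear functional. An *inner product* is a positive definite form $h$. Vectors $w,w'$ are *$h$-orthogonal* if $h(w,w'\lambda)=0$ for all $\lambda$.

For $q\in\mathcal H(V)$ define $Q$ by $q(u,v)=b(u,Qv)$. Then $Q(v\mu)=(Qv)\bar\mu^\sigma$. Two elementary observations will be used repeatedly.

- **(S1)** An additive map $T$ on a space of dimension at least $2$, with $Tw\in w\mathbb K$ for all $w$, is right multiplication by a scalar. For a map on $V$ it suffices to test isotropic $w$.
- **(S2)** Suppose $\mu\lambda=\lambda\bar\mu^\sigma$ for all $\mu$, and $\epsilon\lambda\in\{\lambda^\sigma,\bar\lambda\}$. Then $\lambda$ is real, and $\lambda=0$ unless $B$ is hermitian.

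Two inner products are proportional if they are proportional on all $2$-dimensional subspaces, or dually on all $2$-dimensional quotients.

**Lemma 1.3.** *Let $\dim M\ge3$. Suppose that each $3$-dimensional subspace $T$ carries an inner product $h_T$, and that any two of them are proportional on the intersection. Then some inner product on $M$ restricts to a multiple of each $h_T$.*

*Proof.* Fix $w_0\ne0$, and put $h(w)=h_T(w)/h_T(w_0)$ for any $T$ containing $w_0$ and $w$. On each $2$-dimensional subspace, $h$ is an inner product of the prescribed class. Now apply the Jordan–von Neumann theorem. ∎

**1.4.** For $h\in\mathcal H(V)$ define $\theta$ by $h(u,v)=b(\theta u,v)$. It has the same semilinearity as $Q$, and $b(\theta u,v)=\epsilon b(u,\theta v)$. Call $h$ *compatible* if it is an inner product and $\theta^2=\epsilon$. Compatible forms correspond to Cartan involutions of $\mathfrak g$, and $G$ permutes them transitively. The space $\mathfrak p$ consists of the $h$-selfadjoint $\mathbb K$-linear maps that anticommute with $\theta$:

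| $B$ | $\mathfrak p$ |
|---|---|
| hermitian of signature $(m,n)$ | $m\times n$ matrices over $\mathbb K$ |
| real alternating | complex symmetric matrices |
| complex alternating | quaternionic skew-hermitian matrices |
| complex symmetric | real skew-symmetric matrices |
| quaternionic skew-hermitian | complex skew-symmetric matrices |

For compatible $h$ put
$$\mathcal L_h=\{h(\cdot,(t+y)\,\cdot):t\in\mathbb R,\ y\in\mathfrak p\}=\{q\in\mathcal H(V):q+q\circ\theta\in\mathbb Rh\}.$$
Let $C_h\subseteq\mathcal L_h^*$ be the cone generated by the evaluations at isotropic vectors. It is the cone over the orbitope of $x=(1,0,\dots,0)$, which is a nuclear norm ball.

The top eigenspace of a nonzero $y\in\mathfrak p$ is isotropic, and every nonzero isotropic subspace occurs in this way. So the proper exposed faces of $C_h$ are labelled by the isotropic subspaces. In a full-dimensional polar orbitope all faces are exposed, and each maximal face lies in exactly one supporting hyperplane [KS, Theorem 4.2 and proof of Proposition 5.8].

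**1.5.** A *realization* is a closed pointed convex cone $C$, spanning a finite-dimensional space $E$, together with an order isomorphism $N\mapsto C_N$ from the isotropic subspaces onto the proper *exposed* faces of $C$. It is *standard* if there is a label-preserving linear isomorphism $C_h\to C$ for some compatible $h$.

**Theorem 1.6.** *Let $C$ be a realization.*

*(a) All faces of $C$ are exposed. The map $x\mapsto C_x$ from $X$ to the extreme rays is continuous, after relabelling by a field automorphism if $\mathbb K=\mathbb C$.*

*(b) If this map is continuous, then $C$ is standard.*

**1.7.** This implies part (a) of the Main Theorem. The case of the nuclear norm is immediate. If a cone has the face lattice of the cone over the operator norm ball, then every proper face is an intersection of maximal faces, hence exposed. So the dual cone is a realization, and Theorem 1.6 applies to it.

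## 2. Exposed faces and topology

**2.1.** Let $C$ be a realization. Fix $e\in E^*$ positive on $C\smallsetminus\{0\}$, and put $P=C\cap\{e=1\}$ and $P_N=P\cap C_N$. The *support* $N(L)$ of a nonempty convex set $L\subseteq\partial C$ is the smallest $N$ with $L\subseteq C_N$. For $z,z'\in\partial P$ we have $N(z)\perp N(z')$ if and only if $[z,z']\subseteq\partial P$. So this is a closed condition on $(z,z')$.

Call a compact convex set $L\subseteq\partial P$ *full* if it meets $P_x$ for every point $x\subseteq N(L)$. Part (a) below adapts [LNT, Lemma 2], and the approximation in (b) is in the spirit of Asplund [As].

**Lemma 2.2.** *(a) A Hausdorff limit of full sets with $j$-dimensional supports is full and has $j$-dimensional support.*

*(b) Every nonempty proper face of $P$ is full.*

*Proof.* (a) Let $L_k\to L$, with supports $N_k$ and $N$, and let $A$ be opposite to $N$. If $\dim N>j$, then $A\cap N_k^\perp\ne0$. Points of the corresponding faces accumulate at a point with support in $A\cap N^\perp=0$, which is absurd.

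Let $A'\subseteq A$ have dimension less than $j$. Each $L_k$ contains a point with support in $A'^\perp$, hence so does $L$. This is impossible for $A'=A$, so $\dim N=j$. Letting $A'$ run through the hyperplanes of $A$ shows that $L$ is full.

(b) Let $F$ be a face, $z\in\operatorname{relint}F$ and $\delta>0$. The convex hull of the graph of $\operatorname{dist}(\cdot,F)$ over $P$ is compact, and it meets $\{z\}\times\mathbb R$ only in $(z,0)$. Hence there is an affine function $\psi\ge\operatorname{dist}(\cdot,F)$ on $P$ with $\psi(z)\le\delta^2$.

Let $z_\delta$ minimize $\psi+|\cdot-z|^2$ on $P$. Then $|z_\delta-z|\le\delta$, and $z_\delta$ lies in the exposed face on which $\psi+2\langle z_\delta-z,\cdot-z\rangle$ is minimal. On that face $\psi=O(\delta)$. As $\delta\to0$, these faces therefore accumulate at a set $L$ with $z\in L\subseteq F$. It has the same support as $F$, and it is full by (a). ∎

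By (a), the set $Z=\bigcup_{x\in X}P_x$ is compact, and its partition into the $P_x$ is a closed equivalence relation. So $X$ inherits a compact metrizable quotient topology. Orthogonality of pairs and collinearity of triples are closed conditions for it. The next argument is familiar from topological buildings [BS].

**Lemma 2.3.** *This is the usual topology of $X$, after relabelling by a field automorphism if $\mathbb K=\mathbb C$.*

*Proof.* In a plane, the intersection of two distinct joining lines depends continuously on the four points, since the graph is closed. So the coordinate field becomes a nondiscrete locally compact skew field. By the classification of these [We, Chapter I], its topology is the usual one of $\mathbb K$, transported by an automorphism $\alpha$. Planes sharing a line give the same topology on $\mathbb K$, hence all planes do.

For $\mathbb R$ and $\mathbb H$ every automorphism is continuous. For $\mathbb C$, orthogonality between two opposite lines is given in suitable coordinates by $\lambda\mapsto-\lambda^\sigma$, and it has closed graph. So $\alpha\sigma\alpha^{-1}$ is continuous, and therefore equals $\sigma$. In a basis with rational Gram matrix, $\alpha$ then permutes the isotropic subspaces. After relabelling, the two topologies agree on every line.

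Let $x_k\to x$ in the usual topology and $x_k\to z$ in the other one. For a point $u\ne x$ in $x^\perp$, choose a line $A\supseteq u$ not contained in $x^\perp$. Then $A\cap x_k^\perp\to u$ in both topologies, so $z\perp u$. These $u$ span $x^\perp$, whence $z=x$. By compactness the topologies agree. ∎

Call a line $N$ *clean* if the relative boundary of $P_N$ lies in $Z$. Let $N$ be a clean line in a plane $T$. Let $\psi\ge0$ expose $C_N$, and let $\pi\colon E\to E/\operatorname{span}C_N$ be the projection. For $A\subseteq T$ not contained in $N$, put $s(A)=\pi(C_A)\cap\{\psi=1\}$.

**Lemma 2.4.** *(a) The map $\pi$ is injective on the union of the $C_x$, where $x$ runs through the points of $T$ outside $N$.*

*(b) For another clean line $N'\subseteq T$, the convex set $s(N')$ is relatively open, and it is the union of the $s(x)$ with $x\subseteq N'$, $x\not\subseteq N$.*

*Proof.* (a) Suppose $0\ne u=a-a'\in\operatorname{span}C_N$, with $a\in C_x$ and $a'\in C_{x'}$. Comparing supports shows $u\notin\pm C_N$. So the real line in direction $u$ through a relative interior point of $C_N$ leaves $C_N$ on both sides. Hence $u=c-c'$, where $c,c'$ are supported at two distinct points of $N$. The support of $a+c'=a'+c$ has dimension at most two, yet it contains $N$ and $x$. This is a contradiction.

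(b) Let $0\ne c\in C_{N\cap N'}$, and let $z\in C_{N'}$ satisfy $\psi(z)=1$. Then $z+c$ has support $N'$, so it lies in the relative interior of $C_{N'}$. On the other hand $z-tc$ lies on the relative boundary for some $t\ge0$. Both vectors project to $\pi(z)$. ∎

**2.5.** *Proof of Theorem 1.6(a).* Let $X_0$ be the set of $x\in X$ for which $P_x$ is a single point. It is a $G_\delta$ set. It is dense, since every extreme point of $P$ is a limit of exposed points (Straszewicz's theorem). For the same reason all extreme points lie in $Z$.

*Step 1. A line $N$ containing two points $p,p'\in X_0$ is clean.* Let $m$ be the midpoint of $P_p$ and $P_{p'}$, and let $H$ be the smallest face containing $m$. By Lemma 2.2(b), every face with support $N$ contains $H$. So it suffices to show that $H$ contains every extreme point $z$ of $P_N$.

Write $z=\lim P_{x_k}$ with $x_k\in X_0$, and choose lines $N_k\supseteq x_k$ converging to $N$. Let $H_k$ be a minimal face with support $N_k$. It is full, and its relative boundary lies in $Z$. A subsequential limit $L$ of the $H_k$ therefore contains $z$, $P_p$ and $P_{p'}$. The relative boundary points of $L$ are limits of relative boundary points of the $H_k$, so they lie in $Z$. Since $m\notin Z$, we get $m\in\operatorname{relint}L$. Thus $z\in L\subseteq H$.

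*Step 2. If $p_1,p_1',p_2,p_2'\in X_0$ form a quadrangle in a plane, then its diagonal point $x=(p_1+p_1')\cap(p_2+p_2')$ lies in $X_0$.* Project from the clean line $p_1+p_2$. By Lemma 2.4,
$$s(x)=s(p_1+p_1')\cap s(p_2+p_2').$$
This convex set is both compact and relatively open, so it is a point. By Lemma 2.4(a), $C_x$ is a ray.

*Step 3.* Any $x\in X$ is a diagonal point of some quadrangle. Each vertex of that quadrangle is in turn a diagonal point of a quadrangle with vertices outside $x^\perp$. The isometries fixing $x$ act transitively on the open set of points outside $x^\perp$. By Baire's theorem, one of them moves all sixteen vertices into $X_0$. Applying Step 2 twice gives $x\in X_0$.

So every $P_x$ is a point. By Lemma 2.2(b), a proper face $F$ contains all extreme points of $P_{N(F)}$, and hence equals it. Continuity is Lemma 2.3. ∎

## 3. Quadratic parametrization of the extreme rays

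In Sections 3 and 4 we assume that $C$ is a realization for which $x\mapsto C_x$ is continuous. A *quadratic parametrization* of a face $C_N$ is a map $\phi\colon N\to E$ whose components are forms, such that $\phi(w)$ generates $C_{w\mathbb K}$ for every $w\ne0$.

**Lemma 3.1.** *Every plane $T$ has a quadratic parametrization, which identifies $C_T$ with a cone of positive semidefinite $3\times3$ matrices over $\mathbb K$.*

*Proof.* Fix a line $N=\ker\xi$ of $T$. All lines are now clean. By Lemma 2.4, $s$ maps the affine plane $\{\xi=1\}$ continuously and bijectively onto the convex set $\Omega=s(T)$. This set is relatively open, since adding a relative interior point of $C_N$ to a vector of $C_T\smallsetminus C_N$ gives support $T$.

Call the images of the affine $\mathbb K$-lines *blocks*. They are convex and relatively open, and two points lie in exactly one block. Hence $\ell=\Omega\cap\operatorname{aff}\ell$ for every block $\ell$.

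Let $p\in\Omega\smallsetminus\ell$, and let $\ell'$ be the unique block through $p$ disjoint from $\ell$. Consider a real line through $p$ that is parallel to $\operatorname{aff}\ell$, or meets it outside $\ell$. It lies in $\operatorname{aff}\ell''$ for some block $\ell''\ni p$. If $\ell''$ met $\ell$, their affine hulls would share a real line through a point of $\Omega$, forcing $\ell''=\ell$. So $\ell''=\ell'$.

Using real lines of the first kind and symmetry, we see that $\operatorname{aff}\ell'$ is a translate of $\operatorname{aff}\ell$, disjoint from it. Lines of the second kind therefore do not exist, so $\ell=\operatorname{aff}\ell$. It follows that $s$ preserves parallelograms with $\mathbb K$-independent sides. By continuity $s$ is an $\mathbb R$-affine isomorphism.

Choose generators $\phi(w)$ of the rays with $\phi(w\lambda)=|\lambda|^2\phi(w)$, and put $\rho_N=(\psi\circ\phi)/|\xi|^2$ outside $N$. We have shown that the functions $f\circ\phi$, for $f\in E^*$ vanishing on $C_N$, are exactly the products $\rho_Nq$ with $q\in\mathcal H(T)$ and $q|_N=0$.

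Let $N'=\ker\xi'$ be another line. The forms vanishing on $N$ and $N'$ are the $\operatorname{Re}(\bar\xi c\xi')$ with $c\in\mathbb K$. For each such $q$ there is another one, $q'$, with $\rho_Nq=\rho_{N'}q'$. They have the same zeros, so they are proportional. Varying $c$ shows that $\rho_N/\rho_{N'}$ is constant.

After multiplication by constants, the $\rho_N$ are thus restrictions of a single positive function, and we divide $\phi$ by it. The functionals exposing the maximal faces of a closed pointed cone span the dual space. So $f\mapsto f\circ\phi$ is an isomorphism from $(\operatorname{span}C_T)^*$ onto $\mathcal H(T)$. ∎

A linear automorphism of a Lorentz cone of dimension at least three that fixes every extreme ray is a scalar. Hence the parametrizations of two planes are proportional on their intersection.

**3.2.** We need a gluing device. Let $Y'\subseteq Y$, and let inner products $h_M$ on the $M\in Y'$ be given, any two being proportional on the intersection. Fix $M_0\in Y'$, and rescale each $h_M$ to agree with $h_{M_0}$ on $M\cap M_0$. For a point or line $N$ put $M(N)=N+(M_0\cap N^\perp)\in Y$, and define
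$$g(w)=h_{M(w\mathbb K)}(w).$$
If $w$ lies on a line $N$, then $M(w\mathbb K)\cap M(N)$ contains both $w$ and $M_0\cap N^\perp$. The latter is nonzero because $n\ge3$. Therefore
$$g(w)=h_{M(N)}(w)\qquad(w\in N),\tag{1}$$
whenever the subspaces involved belong to $Y'$.

**Lemma 3.3.** *Let $f$ be a smooth function on a dense open set $U\subseteq\tilde X$. Suppose that $f|_{N\cap U}$ extends to a form on $N$, for a dense set of lines $N$. Then $f$ extends to a form on $V$. If $U=\tilde X$, continuity of $f$ suffices.*

*Proof.* Choose an Iwasawa decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak a\oplus\mathfrak n$, with simple restricted roots $\beta_1=e_1-e_2,\beta_2,\dots,\beta_n$, and put $\mathfrak m=Z_{\mathfrak k}(\mathfrak a)$. Let $w_0\mathbb K$ be the weight space of $e_1$. On a connected open subset of $G$ consider $F(\gamma)=f(\gamma w_0)$, and let $\mathfrak g_{\mathbb C}$ act by left-invariant vector fields.

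Then $F$ has $\mathfrak a$-weight $2e_1$. It is killed by $\mathfrak m$, by $\mathfrak n$, and by $\mathfrak g_{-\beta_j}$ for $j\ge2$. For $R\in\mathfrak g_{-\beta_1}$ the curve $e^{tR}w_0=w_0+tRw_0$ lies in a line, so $R^3F=0$.

Thus a nonzero $F$ is a highest weight vector on which all negative simple root vectors of $\mathfrak g_{\mathbb C}$ act nilpotently. Such a vector generates a finite-dimensional irreducible module $W$ [Hu, §21]. Its highest weight does not depend on $f$. By uniqueness for ordinary differential equations, $F$ is determined by the functional on $W$ given by evaluation at one point. So the possible $F$ span a complex space of dimension at most $\dim W$. The forms on $V$ provide a nonzero $\mathfrak g$-submodule of $W^*$, hence all of it. Therefore $f$ is locally the restriction of a form.

Suppose $f=q_i$ on open sets $U_i$, for $i=1,2$. If some line meets both, then $q_1=q_2$ on an open set of lines, and so on all of $\tilde X$. In general, a third open set is joined by lines to both $U_1$ and $U_2$. This proves the first assertion. The second follows by convolution on $G$. ∎

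**Proposition 3.4.** *There is a map $\phi\colon V\to E$ whose components are forms, such that $\phi(w)$ generates $C_{w\mathbb K}$ for all $w\in\tilde X$.*

*Proof.* Let $\phi_T$ be the parametrizations from Lemma 3.1. Apply Lemma 1.3 to the inner products $e\circ\phi_T$ in each $M\in Y$, and then apply 3.2 with $Y'=Y$. Writing $\varphi(w)$ for the point $P_{w\mathbb K}$, we obtain a map $\phi=g\varphi$ on $\tilde X$ that is proportional to $\phi_T$ on every plane. By Lemma 3.3 it remains to prove that $g$ is continuous.

Let $w_k\to w$. As in Lemma 2.3, choose vectors $u_k\perp w_k$ on a fixed line, converging to some $u\notin w\mathbb K$. Then
$$\phi(w_k+u_k)+\phi(w_k-u_k)-2\phi(w_k)=2\phi(u_k)\to2\phi(u).$$
The map $\varphi$ is continuous, and $\varphi(w+u),\varphi(w-u),\varphi(w)$ are linearly independent. Comparing coefficients gives $g(w_k)\to g(w)$. ∎

## 4. Recovering the Cartan involution

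**4.1.** Let $\mathcal J$ be the space of forms vanishing on $\tilde X$, and put $\mathcal L=E^*\circ\phi+\mathcal J$. Then $\mathcal L/\mathcal J=E^*$. We have to show that $\mathcal L=\mathcal L_h+\mathcal J$ for a compatible $h$.

Let $q$ be a form that is nonnegative on $\tilde X$ and vanishes on $M\in Y$. For $0\ne w\in M$, the functional $q(\cdot,w)$ kills the tangent space
$$T_w\tilde X=\{u:B(u,w)+B(w,u)=0\}.$$
Hence $Qw=w\lambda$ with $\lambda^\sigma=\epsilon\lambda$. By (S1) and (S2), $\lambda$ is a real constant, which is zero unless $B$ is hermitian. So $M\subseteq\ker(q-\lambda b)$. Moreover, every $u\notin M^\perp$ is congruent modulo $M$ to an isotropic vector.

It follows that $\mathcal J=\mathbb Rb$ in the hermitian case and $\mathcal J=0$ otherwise. It also follows that every functional exposing $C_M$ is represented by a positive semidefinite form $q_M\in\mathcal L$ with
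$$M\subseteq\ker q_M\subseteq M^\perp .$$
If $M\cap M'$ is the hyperplane $\ker\xi$ of $M$, then $q_{M'}|_M$ is a positive multiple of $|\xi|^2$. Consequently:

**(∗)** *For $N\subseteq M$, the restrictions $q_{M'}|_M$ with $M'\supseteq N$ span $\mathcal H(M/N)$.*

In particular the restriction map $\mathcal L\to\mathcal H(M)$ is onto.

The image of $Q_M$ is $(\ker q_M)^\perp$, which contains $M$. For $w\in M$ choose $\theta_Mw\in V$ with $Q_M\theta_Mw=w$. Then
$$h_M(w,w')=q_M(\theta_Mw,\theta_Mw')=b(\theta_Mw,w')$$
is a well-defined inner product on $M$.

**4.2.** By Proposition 3.4 the cone $C$ is semialgebraic. We use the standard facts on semialgebraic choice, dimension and generic smoothness [BCR]. The relative interiors of the $C_M$ are disjoint, and their union is dense in $\partial C$. Hence
$$\dim E=1+\dim Y+\dim\mathcal H(M).\tag{2}$$

Choose $q_M$ semialgebraically in $M$, with value $1$ at a fixed interior point of $C$. The resulting map $Y\to E^*$ is injective. So on a dense open semialgebraic set $Y'\subseteq Y$, the map $M\mapsto q_M$ is smooth and is an immersion modulo $\mathcal J$. For $M\in Y'$ and $R\in\mathfrak g$, its derivative $\dot q_R$ along $e^{tR}M$ satisfies
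$$\dot q_R(w,u)=-q_M(Rw,u)\qquad(w\in M,\ u\in V).$$
By (2), the forms in $\mathcal L$ vanishing on $M$ are spanned by $\mathcal J$, $q_M$ and the $\dot q_R$.

For $h_M$-orthogonal $w,w'\in M$ we conclude that
$$q(w,\theta_Mw')+\epsilon\,q(w',\theta_Mw)=0\qquad\text{for all }q\in\mathcal L\text{ with }q|_M=0.\tag{3}$$
Indeed, this is clear for $q_M$. For $\dot q_R$ the left side is $-b(Rw,w')-b(w,Rw')=0$. For $q=b$ in the hermitian case it is $2h_M(w,w')=0$.

**Lemma 4.3.** *For $M,M'\in Y'$, the forms $h_M$ and $h_{M'}$ are proportional on $M\cap M'$.*

*Proof.* Let $N\subseteq M\cap M'$ be a line, with a basis $w,w'$ that is orthogonal for both forms. The left side of (3), as a functional on $\mathcal L$, factors through $\mathcal H(M)$. By (∗) it kills $\mathcal H(M/N)$. So it equals $q(w,c)+q(w',c')$ for some $c,c'\in M$. Thus there are $a\equiv\theta_Mw'$ and $a'\equiv\epsilon\theta_Mw$ modulo $M$ with
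$$q(w,a)+q(w',a')=0\qquad\text{for all }q\in\mathcal L .$$

Apply this to the derivatives $\dot q_R$ at $M'$. We get
$$b(a,Q_{M'}u)+b(a',Q_{M'}u')=0\tag{4}$$
for $(u,u')=(Rw,Rw')$. By Witt's theorem this includes every pair with $B(u,w)=B(u',w')=0$ and $B(u,w')+B(w,u')=0$. Take
$$u=\frac{\theta_{M'}w'}{h_{M'}(w')},\qquad u'=-\epsilon\,\frac{\theta_{M'}w}{h_{M'}(w)} .$$
Then (4) reads $h_M(w')/h_{M'}(w')=h_M(w)/h_{M'}(w)$. ∎

**Lemma 4.4.** *There are a form $h=b(\theta\cdot,\cdot)$, positive on $\tilde X$, and a choice of the $q_M$, such that $Q_M\theta w=w$ for all $M\in Y$ and $w\in M$. Relation (3) holds for every $M\in Y$, with $\theta$ in place of $\theta_M$.*

*Proof.* The map $(M_0,N)\mapsto M(N)$ of 3.2 is equivariant under all isometries. So for generic $M_0$, we have $M(N)\in Y'$ for generic points and lines $N$. The function $g$ of 3.2 is semialgebraic, hence generically smooth. By (1) and Lemma 3.3 it agrees generically with a form $h$. Shrinking $Y'$ and rescaling the $q_M$, we may assume $h_M=h|_M$ for $M\in Y'$. Relations (3) and (4) remain valid.

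Let $N$ be a generic line, so that $Y'$ is dense among the maximal isotropic subspaces containing $N$. Fix such an $M\in Y'$, and let $w,w',a$ be as in the previous proof. Let $M'\in Y'$ contain $N$. If $z\in M'$ is $h$-orthogonal to $N$, then (4) with $(u,u')=(\theta_{M'}z,0)$ gives $b(a,z)=0=b(\theta w',z)$. If $z\in N$, then $b(a,z)=h(w',z)=b(\theta w',z)$.

So $a-\theta w'\perp M'$. These $M'$ span $N^\perp$, whence $a-\theta w'\in N$ and $Q_M\theta w'=w'$. This proves the required identity for generic $M$.

For arbitrary $M$, take a limit of generic $q_{M_k}$, scaled to norm one. It is a semidefinite form $q_M$ exposing the maximal face $C_M$, and $Q_M\theta w=c_Mw$ on $M$ with $c_M\ge0$. If $c_M>0$, then $c_Mh(w)=q_M(\theta w)>0$ for $0\ne w\in M$. If $c_M=0$, then $\theta M\subseteq M^\perp$, so $h|_M=0$. The two cases cannot occur for subspaces with nonzero intersection. Hence $c_M>0$ for all $M$, and we rescale.

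Finally (3) extends by continuity, since the kernels of the surjections $\mathcal L\to\mathcal H(M)$ form a vector bundle over $Y$. ∎

**Lemma 4.5.** *After adding an element of $\mathcal J$ to $h$, we have $Q_M\theta+\theta Q_M=\mathrm{id}$ for all $M\in Y$.*

*Proof.* For $q\in\mathcal L$ put
$$\beta_q(u,v)=q(u,\theta v)+\epsilon\,q(v,\theta u)=b\bigl(u,(Q\theta+\theta Q)v\bigr).$$
Let $w,w'\in M$ be nonzero and $h$-orthogonal. By (3), the functional $q\mapsto\beta_q(w,w')$ factors through $\mathcal H(M)$. By Lemma 4.4 it kills $q_{M'}$ whenever $M'$ contains $w$ or $w'$. So (∗) gives a unique $\lambda=\lambda(w,w')\in\mathbb K$ with
$$\beta_q(w,w')=q(w,w'\lambda)\qquad(q\in\mathcal L).$$

For fixed $w$, the map $w'\mapsto w'\lambda$ is additive on a space of dimension $n-1\ge2$. By (S1), $\lambda$ does not depend on $w'$. By symmetry it does not depend on $w$ either. It is then also independent of $M$. The identities $\beta_q(w',w)=\epsilon\beta_q(w,w')$ and $\beta_q(w\mu,w')=\beta_q(w,w'\mu^\sigma)$ show that (S2) applies. Replacing $h$ by $h-\frac\lambda2b$, we achieve $\lambda=0$.

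On each $M'\in Y$, the pairing $\beta_q$ now vanishes on $h$-orthogonal pairs. By (S1) it equals $h(\cdot,\cdot\,\mu)$ there, for some $\mu\in\mathbb K$. Comparing on intersections shows that $\mu$ is independent of $M'$.

Take $q=q_M$ and $T=Q_M\theta+\theta Q_M$. Then $T$ is the identity on $M$, so $\mu=0$. Hence $b(u,Tw)=0$ for all isotropic $u\perp w$, which means $Tw\in w\mathbb K$ for all $w\in\tilde X$. By (S1), $T=\mathrm{id}$. ∎

**4.6.** *Proof of Theorem 1.6(b).* By Lemma 4.5, $\theta^2$ commutes with every $Q_M$. So it preserves $\ker Q_M\cap\operatorname{im}Q_M$. This subspace is isotropic and contains $M$, so it equals $M$. Every point is an intersection of such subspaces, and (S1) shows that $\theta^2$ is a scalar $\nu$. This scalar is real, because $\theta^2$ is $\mathbb K$-linear, is $b$-selfadjoint and commutes with $\theta$.

We have $b(\theta u,\theta v)=\epsilon\nu\,b(u,v)$ and $h(\theta u)=\epsilon\nu\,h(u)$. For $w\in\tilde X$ the vector $\theta w$ is therefore isotropic, and it is nonzero since $h(w)>0$. So $\epsilon\nu>0$. Rescaling $h$, and the $q_M$ inversely, we may assume $\theta^2=\epsilon$. Lemma 4.5 now gives
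$$h(u)=b\bigl(\theta u,(Q_M\theta+\theta Q_M)u\bigr)=q_M(\theta u)+q_M(u).$$
Thus $h$ is semidefinite and nondegenerate, hence compatible, and $q_M\in\mathcal L_h$.

The $q_M$ span $\mathcal L/\mathcal J$, so $\mathcal L\subseteq\mathcal L_h+\mathcal J$. Equality holds since (2) applies to both $C$ and $C_h$. ∎

## 5. Grassmannians and the rotation group

**5.1.** Let $\mathbb K=\mathbb R$ or $\mathbb C$. We change notation and consider two cases.

- **(I)** $X$ is the set of $k$-dimensional subspaces of $V=\mathbb K^n$, with $2\le k\le n-2$, and $h$ is any inner product.
- **(II)** $X$ is one of the two families of maximal isotropic subspaces of a split symmetric bilinear form on $V=\mathbb K^{2n}$, with $n\ge4$, and $h$ is compatible.

Let $C_h$ be the cone generated by the $h$-orthogonal projectors $\Pi_x$, $x\in X$. These are the cones over the bodies in parts (b) and (c) of the Main Theorem. We identify faces with subsets of $X$, and use the terms realization and standard as in 1.5.

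In case (I) the faces are the sets $[A,D]=\{x:A\subseteq x\subseteq D\}$. In case (II) they include the sets $[A]=\{x:A\subseteq x\}$. These faces are of the same kind as $C_h$, for the inner product induced on $D/A$ or $A^\perp/A$.

We use one family of maximal faces $X_y$, with exposing functionals $\psi_y^h$:

- in case (I), $y=\ker\xi$ is a hyperplane, $X_y=[0,y]$, and $\psi^h_y(\Pi_x)=\|\xi|_x\|^2$;
- in case (II), $y=w\mathbb K$ is isotropic, $X_y=[y]$, and $\psi^h_y(\Pi_x)=\operatorname{dist}(w,x)^2$.

**Theorem 5.2.** *In both cases every realization $C$ is standard, after relabelling by a field automorphism if $\mathbb K=\mathbb C$.*

Call a face *basic* if it is $[A,D]$ with $\dim A=k-2$ and $\dim D=k+2$, or $[A]$ with $\dim A=n-4$. The isomorphism $A_3=D_3$ and triality identify the basic faces of $C_h$ with cones over nuclear norm balls of rank $3$ and $4$. They preserve the notion of a standard realization, since the standard labellings form one orbit of the adjoint group.

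Every plane of $X$ lies in a basic face, and any two planes are joined by a chain of planes sharing lines. So the proof of Lemma 2.3 gives one relabelling that works for all basic faces. By Theorem 1.6, *we may assume that every basic face of $C$ is standard.* Fix functionals $\psi_y\ge0$ exposing the faces $X_y$ of $C$.

**Lemma 5.3.** *Suppose there is a single $h$ such that every basic face of $C$ is standard for the inner product induced by $h$. Then $C$ is standard.*

*Proof.* Choose generators $\phi(x)$ of the extreme rays, and put $\rho_y(x)=\psi_y(\phi(x))/\psi^h_y(\Pi_x)$ outside $X_y$. On a basic face $S$ we have $\phi(x)=\rho_S(x)\Lambda_S\Pi_x$, with $\Lambda_S$ linear and $\rho_S>0$. If two basic faces share a line, their functions $\rho_S$ are proportional on it. If $S\cap X_y$ is a maximal face of $S$, uniqueness of the supporting hyperplane shows that $\rho_y$ is proportional to $\rho_S$.

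Every line not contained in $X_y$ lies in such an $S$. Indeed, for the line $[A',D']$ take $A\subseteq A'\cap y$ and $D\supseteq D'$. For the line $[A']$, where $\dim A'=n-2$, take $A\subseteq A'\cap y^\perp$.

Hence $\rho_y/\rho_{y'}$ takes equal values at collinear points of $X\smallsetminus(X_y\cup X_{y'})$. This set is connected under collinearity, because generic chains of lines of a sufficiently large fixed length, starting at any of its points, have all vertices in the set and reach a dense open part of $X$. So $\rho_y/\rho_{y'}$ is constant. After rescaling $\phi$ and the $\psi_y$, all $\rho_y$ equal $1$.

The $\psi_y^h$ span the dual of $\operatorname{span}C_h$. So there is a linear map with $\phi(x)\mapsto\Pi_x$. It maps $C$ onto $C_h$ and $\partial C$ into $\partial C_h$. If it had a kernel, a fibre through an interior point of $C$ would meet $\partial C$, which is impossible. ∎

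**5.4.** *Proof of Theorem 5.2 in case (I).* Each basic face $[A,D]$ is standard for an inner product $h_{A,D}$ on $D/A$. Let $A\subseteq D'\subseteq D$ with $\dim D'=k+1$. The plane $[A,D']$ consists of the kernels of the nonzero $\eta\in(D'/A)^*$, and its quadratic parametrization is unique up to a scalar.

Let $y=\ker\xi$ contain $A$ but not $D'$. Then $\psi_y$ exposes a maximal face of $[A,D]$. So its restriction to the plane is a multiple of the form
$$\eta\mapsto\|\xi|_{D'}\wedge\eta\|^2 .$$
These forms give the conformal classes on all $2$-dimensional quotients of $(D'/A)^*$. Hence the class of $h_{A,D}$ on $D'/A$ does not depend on $D$. Dually, for $\dim A'=k-1$, the class induced on $D/A'$ does not depend on $A\subseteq A'$.

For fixed $A$, Lemma 1.3 gives an inner product $h_A$ on $V/A$ inducing the classes of all $h_{A,D}$. If $\dim(A+\tilde A)=k-1$, then $h_A$ and $h_{\tilde A}$ induce the same class on $V/(A+\tilde A)$. Following chains of such pairs, we see that the dual inner products on the subspaces $(V/A)^*\subseteq V^*$ are proportional on all intersections. Lemma 1.3, applied in $V^*$, gives the $h$ required in Lemma 5.3. ∎

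**5.5.** *Proof of Theorem 5.2 in case (II).* For $n=4$ the whole cone is basic. Let $n\ge5$. By induction, each face $[a]$ with $\dim a=1$ is standard for a compatible form $h_a$ on $a^\perp/a$.

Let $A\supseteq a$ be isotropic of dimension $n-3$. Identify $A^\perp/A$ with $\Lambda^2\mathbb K^4$, so that $[A]$ consists of the spaces $u\wedge\mathbb K^4$. The form induced by $h_a$ comes from an inner product on $\mathbb K^4$. If $y\subseteq A^\perp$ maps to the span of $v\wedge v'\ne0$, then $\psi_y$ restricts on $[A]$ to a multiple of
$$u\mapsto\|u\wedge v\wedge v'\|^2 .$$
As in 5.4, the class induced on $A^\perp/A$ is therefore independent of $a\subseteq A$.

Let $M$ be maximal isotropic, of either family. Lemma 1.3, applied in $M^*$, gives an inner product $h_M$ on $M$ that induces the class of $h_a$ on each $M/a$. If $M\cap M'$ is a hyperplane of $M$, then $h_M$ and $h_{M'}$ induce the same class on every $(M\cap M')/a$. So they are proportional on $M\cap M'$. By 1.1 the same holds for arbitrary $M,M'$.

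Fix $a=w\mathbb K$, write $a^\perp=a\oplus V'$, and normalize $h_M(w)=1$ for $M\supseteq a$. Then
$$h_M(w\mu+u)=|\mu+\eta(u)|^2+c\,h_a(u)\qquad(u\in M\cap V').\tag{5}$$
Here $c>0$ is a constant, and $\eta$ is a function on the isotropic vectors of $V'$ that is linear on isotropic subspaces. Split $V'$ into two maximal isotropic subspaces. The two components of an isotropic vector are $B$-orthogonal, so $\eta$ extends linearly to $V'$.

By the horospherical decomposition of $G/K$ for the stabilizer of $a$, formula (5) puts the compatible forms on $V$ in bijection with the triples $(\eta,c,h_a)$. So there is exactly one compatible $h$ with $h|_M$ proportional to $h_M$ for all $M\supseteq a$.

Let $a'\ne a$ be an isotropic point in $a^\perp$. The same uniqueness statement in $a'^\perp/a'$ shows that $h$ induces $h_{a'}$. For arbitrary $M$, every subspace of codimension two in $M$ contains such an $a'$. So $h|_M$ and $h_M$ agree conformally on all $2$-dimensional quotients, and hence are proportional. Using uniqueness once more, $h$ induces $h_{a'}$ for every isotropic point $a'$. Now Lemma 5.3 applies. ∎

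**Remark 5.6.** The arguments need faces that are projective planes, and they use the natural module $V$. We have not settled the norm balls of real rank two, the quaternionic Grassmannians, or the orbitopes of exceptional Lie algebras.

## References

[AZ] K. Adiprasito, G. M. Ziegler, *Many projectively unique polytopes*, arXiv:1212.5812.

[As] E. Asplund, *A $k$-extreme point is the limit of $k$-exposed points*, Israel J. Math. 1 (1963).

[BH] H. Barnum, J. Hilgert, *Strongly symmetric spectral convex bodies are Jordan algebra state spaces*, arXiv:1904.03753.

[BGH] L. Biliotti, A. Ghigi, P. Heinzner, *Polar orbitopes*, arXiv:1206.5717.

[BCR] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[BS] K. Burns, R. Spatzier, *On topological Tits buildings and their classification*, Publ. Math. IHÉS 65 (1987).

[DV] A. De Schepper, H. Van Maldeghem, *Veronese representation of projective Hjelmslev planes over some quadratic alternative algebras*, arXiv:2001.03395.

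[Hu] J. E. Humphreys, *Introduction to Lie Algebras and Representation Theory*, Springer, 1972.

[KS] T. Kobert, C. Scheiderer, *Spectrahedral representation of polar orbitopes*, arXiv:2010.02045.

[KSV] O. Krauss, J. Schillewaert, H. Van Maldeghem, *Veronesean representations of Moufang planes*, Michigan Math. J. 64 (2015).

[LNT] D. Labardini-Fragoso, M. Neumann-Coto, M. Takane, *Cones and convex bodies with modular face lattices*, arXiv:0903.0643.

[We] A. Weil, *Basic Number Theory*, Springer, 1967.
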